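\documentclass[11pt,leqno]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\eps}{\epsilon}
\newcommand{\Lag}{\mathcal{L}}
\newcommand{\Kc}{\mathcal{K}}
\newcommand{\ip}[1]{\langle #1\rangle}
\DeclareMathOperator{\vol}{vol}

\title{Complexity of inexact dual methods along state trajectories:\\
Limits of warm starting in MPC}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how many inexact Lagrangian minimizations are needed to solve a
parametric program at all $T$ points of a state trajectory of bounded length,
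as in model predictive control. The program is jointly convex, strongly convex
in the input and Lipschitz in the state, with Lipschitz constraints and bounded
multipliers. The state dimension $n$ and the problem constants are fixed, while
the numbers of inputs and constraints are unrestricted. For a small outer
accuracy $\eps$ and an inner accuracy $\delta\le\eps/16$, we prove that the
worst-case complexity of deterministic methods has exact order
\[
\min\bigl\{T,\ \eps^{-(1-2^{-n})}\bigr\}\,\bigl(\eps^{-1/2}+\delta\eps^{-2}\bigr).
\]
Thus, up to $\eps^{-(1-2^{-n})}$ sampling instants, no use of warm starts or
precomputation improves the bound of Necoara and Nedelcu by more than a
constant depending on $n$. Beyond this threshold the optimal total cost stops
growing. The lower bound holds for quadratic programs and for an exogenous
trajectory of damped sinusoids that is known in advance. The upper bound is
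attained online. It rests on a sharp analogue, for rectifiable curves, of
Dudley's bound on the approximation of convex functions.
\end{abstract}

\section{Introduction}

In model predictive control (MPC) the same optimization problem is solved at
every sampling instant, with the measured state as a parameter. Dual methods
suit this task because they replace the coupling constraints by a sequence of
simpler inner problems. Since the sampling period is fixed, one wants to know
in advance how many inner problems must be solved, and how accurately.

Necoara and Nedelcu \cite{NN} gave such a certificate; see also \cite{PB} for
exact inner solutions. Let $L$ be the Lipschitz constant of the dual gradient
and $R$ a bound on an optimal multiplier. Their inexact dual fast gradient
method reaches primal suboptimality $\mathcal O(\eps)$ and constraint violation
$\mathcal O(\eps/R)$ in $\mathcal O(\sqrt{LR^2/\eps})$ outer iterations,
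provided the inner accuracy is of order $\eps^{3/2}$. For a single problem with
an abstract inexact oracle, the tradeoff between speed and oracle accuracy is
understood through the work of Devolder, Glineur and Nesterov \cite{DGN,DGN2}.
However, the MPC certificate of \cite{NN} starts from the zero multiplier at
each instant, so that $T$ instants cost $T$ times as much as one. Consecutive
states are close and all other data stay the same. One therefore expects large
savings from reusing earlier work, and a lower bound for a single problem does
not rule them out. Our goal is to determine how large these savings can be.

Several kinds of reuse have been studied. Approximate explicit MPC interpolates
stored solutions \cite{BF}, possibly followed by online iterations \cite{ZJM}.
In \cite{Pan} the authors bound the number of stored solutions needed over a
whole parameter set when a fixed number of projected gradient steps is allowed.
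Lower bounds on tracking errors are given in \cite{MBD} for smooth strongly
convex objectives that are replaced at each instant. The results closest to
ours concern solution paths with a scalar parameter, where
$\Theta(\eps^{-1/2})$ solved instances are necessary and sufficient in the worst
case \cite{GMLS,Ndiaye}. They count instances rather than iterations. For a
parameter in $\R^n$, the classical approximation theorems \cite{Dudley,BI} give
$\mathcal O(\eps^{-n/2})$ instances for a whole ball, and \cite{AFM} refines
them for thin convex bodies. Along a curve of bounded length one can also solve
again whenever the state has moved by $\eps$, which takes
$\mathcal O(\eps^{-1})$ instances. For $n\ge2$ none of these bounds gives an
exponent below $1$ for general curves. We show that the correct exponent is
$1-2^{-n}$, and that in the worst case each of these instances costs as much as
a cold start.

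\medskip
\noindent{\em Contribution.} For fixed $n$, and in the setting of
Section~\ref{sec:form}, we prove the following.
\begin{enumerate}
\item Approximating a Lipschitz convex function within $\eps$ along a curve of
bounded length in $\R^n$ takes $\Theta(\eps^{-(1-2^{-n})})$ affine minorants in
the worst case (Corollary~\ref{cor:approx}).
\item An online method serves an entire trajectory of bounded length for the
price of $\mathcal O(\eps^{-(1-2^{-n})})$ cold starts, however finely the
trajectory is sampled (Theorem~\ref{thm:upper}).
\item A matching lower bound holds for all deterministic methods, on quadratic
programs (QPs) of large dimension (Theorem~\ref{thm:lower}). The two bounds
agree in $T$, $\eps$ and $\delta$ without logarithmic factors. In particular,
the inner accuracy $\eps^{3/2}$ of \cite{NN} cannot be relaxed without a
proportional increase in cost.
\end{enumerate}

\noindent{\em Paper outline.} Section~\ref{sec:single} treats a single state.
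Section~\ref{sec:geom} contains the geometric estimate, which
Section~\ref{sec:online} turns into an online method. The lower bound is proved
in Section~\ref{sec:lower}.

\medskip
\noindent{\em Notation:} We write $\|\cdot\|$ for the Euclidean norm, $\Ball$
for its unit ball, $\Ball_1$ for the unit $\ell_1$ ball and $[\cdot]_+$ for the
positive part. The symbols $c_n,C_n$ denote positive constants that depend only
on $n$ and may change from line to line.

\subsection{Problem formulation}\label{sec:form}

For a state $x\in\R^n$ we consider the problem
\begin{equation}\label{eq:P}
F^*(x)=\min_{u\in U}\{F(x,u):\ h(x,u)\le0\},
\end{equation}
where $U\subseteq\R^{n_u}$ is nonempty, closed and convex and $h$ has $p$
components. The Lagrangian is $\Lag(x,u,\lambda)=F(x,u)+\ip{\lambda,h(x,u)}$,
and the dual function is $d(x,\lambda)=\min_{u\in U}\Lag(x,u,\lambda)$. Given
$R>0$, let $\Lambda=\{\lambda\in\R^p_+:\|\lambda\|\le2R\}$.

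\begin{assumption}\label{as:data}
(i) The function $F$ and the components of $h$ are finite and jointly convex in
$(x,u)$.

(ii) For every $x$, $F(x,\cdot)$ is $\sigma$-strongly convex and $h(x,\cdot)$
is $c_h$-Lipschitz on $U$. We set $L=c_h^2/\sigma$.

(iii) For all $u\in U$ and $\lambda\in\Lambda$, the function
$\Lag(\cdot,u,\lambda)$ is $\Gamma$-Lipschitz.
\end{assumption}

\begin{assumption}\label{as:traj}
The states $x(0),\dots,x(T-1)$ satisfy $\sum_t\|x(t+1)-x(t)\|\le\ell$. At each
of them \eqref{eq:P} is feasible and $F^*(x(t))=d(x(t),\lambda^*)$ for some
$\lambda^*\ge0$ with $\|\lambda^*\|\le R$.
\end{assumption}

For a QP with Hessian $H$ and constraints $Gu+Ex+g\le0$ we have
$L=\|G\|^2/\lambda_{\min}(H)$ with the spectral norm. This is the constant used
for MPC in \cite[Section 4.5]{NN}. The trajectory is otherwise arbitrary, so it
may include disturbances and reference signals. Following \cite{NN}, we call
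$\hat u$ an \emph{$\eps$-solution} at $x$ if
\begin{equation}\label{eq:sol}
\hat u\in U,\qquad \|[h(x,\hat u)]_+\|\le\eps/R,\qquad
|F(x,\hat u)-F^*(x)|\le\eps .
\end{equation}

A \emph{call} to the inner solver at $(x,\lambda)\in\R^n\times\R^p_+$ returns a
point $\bar u\in U$ such that
\begin{equation}\label{eq:inner}
\Lag(x,\bar u,\lambda)\le d(x,\lambda)+\delta,
\end{equation}
together with $F(x,\bar u)$ and $h(x,\bar u)$. One outer iteration of \cite{NN}
is one call. A \emph{method} is a deterministic procedure that knows the
constants above and accesses $F$ and $h$ only through calls. At instant $t$ it
receives $x(t)$ and must return an $\eps$-solution there, whichever admissible
answers the inner solver gives. Its memory and its other computations are
unrestricted. Its cost is the total number of calls, including any made before
the first instant. Our estimates are expressed through
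\begin{equation}\label{eq:param}
D=\frac{LR^2}{\eps},\qquad N=\frac{\Gamma\ell}{\eps},\qquad
\Kc=\sqrt D+\frac{D\delta}{\eps},\qquad \nu=1-2^{-n}.
\end{equation}

\section{Solving a single problem using inexact dual information}
\label{sec:single}

We work with the exact penalty function and its minimum,
\[
\Phi(x,u)=\max_{\lambda\in\Lambda}\Lag(x,u,\lambda)=F(x,u)+2R\|[h(x,u)]_+\|,
\qquad V(x)=\min_{u\in U}\Phi(x,u).
\]
By Assumption~\ref{as:data}, $\Phi$ is jointly convex, and $V$ is convex and
$\Gamma$-Lipschitz on all of $\R^n$.

\begin{lemma}\label{lem:pen}
Let $x$ be one of the states in Assumption~\ref{as:traj}. If $\hat u\in U$ and
$\Phi(x,\hat u)\le V(x)+\eps$, then $\hat u$ is an $\eps$-solution at $x$.
\end{lemma}
\begin{proof}
Put $v=\|[h(x,\hat u)]_+\|$. Since $V\le F^*$, we have
$F(x,\hat u)+2Rv\le F^*(x)+\eps$. Also
$F^*(x)\le\Lag(x,\hat u,\lambda^*)\le F(x,\hat u)+Rv$. These inequalities give
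$Rv\le\eps$, and then \eqref{eq:sol}.
\end{proof}

In the rest of this section $x\in\R^n$ is arbitrary, and we omit it from the
arguments of $\Lag$, $d$ and $h$. The next lemma is a variant of the inexact
oracle inequality of \cite{DGN,NN}.

\begin{lemma}\label{lem:model}
If $\bar u$ satisfies \eqref{eq:inner} at $\lambda$, then
$d(\mu)\ge\Lag(\bar u,\mu)-L\|\mu-\lambda\|^2-2\delta$ for all $\mu\ge0$.
\end{lemma}
\begin{proof}
Let $u\in U$. Strong convexity at the midpoint of $u$ and $\bar u$, together
with \eqref{eq:inner}, gives
$\Lag(u,\lambda)\ge\Lag(\bar u,\lambda)-2\delta+\frac\sigma4\|u-\bar u\|^2$.
Therefore
\[
\Lag(u,\mu)-\Lag(\bar u,\mu)\ge-2\delta+\tfrac\sigma4\|u-\bar u\|^2
-c_h\|\mu-\lambda\|\,\|u-\bar u\|\ge-2\delta-L\|\mu-\lambda\|^2.\qedhere
\]
\end{proof}

We use a fast gradient scheme with capped momentum. Let
$\theta_k=\min\{(k+2)/2,\ \eps/(16\delta)\}$, where the second entry is
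$+\infty$ if $\delta=0$. Let $k_0=\lceil16\sqrt D+1024D\delta/\eps\rceil$ and
$S=\sum_{k<k_0}\theta_k$.

\begin{center}\fbox{\parbox{0.88\textwidth}{
\centerline{\textbf{Algorithm (IDM)}$(x)$}
Set $\mu^0=\zeta^0=0$. For $k=0,\dots,k_0-1$:
\begin{enumerate}
\item Obtain $\bar u^k$ from a call at
$\lambda^k=(1-\theta_k^{-1})\mu^k+\theta_k^{-1}\zeta^k$.
\item Let $\zeta^{k+1}$ be the projection of
$\zeta^k+\frac{\theta_k}{2L}h(\bar u^k)$ on $\Lambda$.
\item Set $\mu^{k+1}=(1-\theta_k^{-1})\mu^k+\theta_k^{-1}\zeta^{k+1}$.
\end{enumerate}
Return $\hat u(x)=\frac1S\sum_k\theta_k\bar u^k$ and
$\hat V(x)=\max_{\lambda\in\Lambda}\frac1S\sum_k\theta_k\Lag(\bar u^k,\lambda)$.
}}\end{center}

The order of $k_0$ is that of the intermediate gradient methods of \cite{DGN2}
and is not new. We include a proof because we need the following primal form.

\begin{theorem}\label{thm:single}
Let Assumption~\ref{as:data} hold, $D\ge1$ and $\delta\le\eps/16$. Then
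\textbf{(IDM)} makes at most $1024\,\Kc$ calls, and
\[
V(x)\le\Phi(x,\hat u(x))\le\hat V(x)\le V(x)+\eps/4 .
\]
\end{theorem}
\begin{proof}
The call count is immediate. The first two inequalities follow from the
definition of $V$ and from convexity. For the third, the affine function
$l_k=\Lag(\bar u^k,\cdot)$ majorizes $d$, and
$\mu^{k+1}-\lambda^k=(\zeta^{k+1}-\zeta^k)/\theta_k$. Lemma~\ref{lem:model} gives
\[
\theta_k^2d(\mu^{k+1})\ge(\theta_k^2-\theta_k)d(\mu^k)
+\theta_kl_k(\zeta^{k+1})-L\|\zeta^{k+1}-\zeta^k\|^2-2\delta\theta_k^2 .
\]
The point $\zeta^{k+1}$ maximizes the strongly concave function
$\theta_kl_k-L\|\cdot-\zeta^k\|^2$ on $\Lambda$. Writing
$e_k=V(x)-d(\mu^k)\ge0$, we obtain for every $\lambda\in\Lambda$:
\[
\theta_k^2e_{k+1}+\theta_k\bigl(l_k(\lambda)-V(x)\bigr)\le
(\theta_k^2-\theta_k)e_k+L\|\lambda-\zeta^k\|^2-L\|\lambda-\zeta^{k+1}\|^2
+2\delta\theta_k^2 .
\]
Here $\theta_0=1$ and
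$\theta_k^2-\theta_k\le(\theta_k-\frac12)^2\le\theta_{k-1}^2$. Summing over $k$
and using $2\delta\theta_k\le\eps/8$ yields $\hat V(x)-V(x)\le4LR^2/S+\eps/8$.
Finally, $S\ge\frac{k_0}2\min\{\frac{k_0}4,\frac{\eps}{16\delta}\}\ge32D$, so
that $4LR^2/S\le\eps/8$.
\end{proof}

\section{Counting Macbeath regions along a curve}\label{sec:geom}

In this section $V:\R^n\to\R$ is any convex $1$-Lipschitz function. We bound the
number of essentially different regions of near-affinity of $V$ that a curve
can visit. Define
\[
\tilde V(x)=V(x)+\|x\|,\qquad
\varphi_x(v)=\tilde V(x+v)+\tilde V(x-v)-2\tilde V(x),\qquad
B_x=\{v:\varphi_x(v)\le1\}.
\]
The function $\varphi_x$ is convex, even and zero at the origin, and
\begin{equation}\label{eq:phi}
2\|v\|-2\|x\|\le\varphi_x(v)\le4\|v\|.
\end{equation}
Hence $B_x$ is the unit ball of a norm, which we denote by $\|\cdot\|_x$. If $f$
is either $V$ or $\tilde V$ and $g\in\partial f(x)$, then
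\begin{equation}\label{eq:tangent}
0\le f(x+v)-f(x)-\ip{g,v}\le f(x+v)+f(x-v)-2f(x)\le\varphi_x(v).
\end{equation}
The set $x+B_x$ is the projection of a Macbeath region of the epigraph of
$\tilde V$. The first lemma is the analogue of a standard property of these
regions \cite{BCP}.

\begin{lemma}\label{lem:comp}
If $y-x\in\frac1{16}B_x$, then $\frac14B_x\subseteq B_y\subseteq4B_x$.
\end{lemma}
\begin{proof}
Suppose first only that $a=y-x\in\frac14B_x$. Fix $g\in\partial\tilde V(x)$ and
put $e(w)=\tilde V(x+w)-\tilde V(x)-\ip{g,w}$. For $v\in\frac14B_x$ we have
$a\pm v\in\frac12B_x$, so $e(a\pm v)\le\frac12$ by \eqref{eq:tangent}. Thus
$\varphi_y(v)=e(a+v)+e(a-v)-2e(a)\le1$, which proves
$\frac14B_x\subseteq B_y$. If $a\in\frac1{16}B_x$, this gives
$-a\in\frac14B_y$, and we may exchange $x$ and $y$.
\end{proof}

The function $\tilde V$ may have no curvature at all inside $x+B_x$. The next
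lemma supplies a smooth function whose curvature reflects the shape of $B_x$ at
every point. It uses the logarithmic Laplace transform, as in
\cite{Klartag,BE}.

\begin{lemma}[see Appendix]\label{lem:W}
There is a smooth convex function $W$ on $\R^n$ with $\|\nabla W(x)\|\le2$ and
$v^T\nabla^2W(x)v\ge c_n\|v\|_x^2$ for all $x$ and $v$.
\end{lemma}

The proofs of \cite{Dudley,BI} move each point along its normal by a fixed
distance and then use a packing argument. We do this at the $n+1$ distances
$N,N^{1/2},\dots,N^{1/2^n}$ and combine the resulting inequalities.

\begin{theorem}\label{thm:pack}
Let $y_1,\dots,y_J$ lie on a curve of length at most $N$, where $N\ge1$, and
suppose that
\begin{equation}\label{eq:sep}
\|y_j-y_i\|_{y_i}\ge\frac1{128n}\qquad\text{whenever }i<j .
\end{equation}
Then $J\le C_nN^{\nu}$.
\end{theorem}
\begin{proof}
Let $\gamma=1/(18\cdot128n)$. The sets $y_i+\gamma B_{y_i}$ are pairwise
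disjoint. Indeed, for a common point $z$ of the $i$th and $j$th sets,
Lemma~\ref{lem:comp} gives
$\|z-y_j\|_{y_i}\le4\|z-y_j\|_z\le16\|z-y_j\|_{y_j}\le16\gamma$. Then
$\|y_j-y_i\|_{y_i}\le17\gamma$, contrary to \eqref{eq:sep}.

By John's theorem there are centered ellipsoids with
$\mathcal E_i\subseteq B_{y_i}\subseteq\sqrt n\,\mathcal E_i$. Write
$\mathcal E_i=\{v:v^TA_iv\le1\}$ and let $a_{i1},\dots,a_{in}$ be its semiaxes.
Lemmas~\ref{lem:comp} and~\ref{lem:W} give $\nabla^2W\succeq c_nA_i$ on
$y_i+\gamma B_{y_i}$.

Fix $\tau\in[1,N]$. Let $Z_i$ be the box centered at $y_i$, aligned with the
axes of $\mathcal E_i$, with half-sides $\gamma\min\{a_{il},\tau\}/\sqrt n$. It
lies in both $y_i+\gamma\mathcal E_i$ and $y_i+\tau\Ball$. The map
$z\mapsto z+\tau\nabla W(z)$ is strongly monotone, hence injective, and it moves
points by at most $2\tau$. On $Z_i$ its Jacobian determinant is at least
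$c_n\prod_l(1+\tau/a_{il}^2)$. The images of the boxes are therefore disjoint
subsets of the $3\tau$-neighborhood of the curve. This neighborhood is covered
by at most $N/\tau+1$ balls of radius $4\tau$. Comparing volumes, we get
\[
\sum_{i=1}^J\prod_{l=1}^n\min\{a_{il},\tau\}\Bigl(1+\frac{\tau}{a_{il}^2}\Bigr)
\le C_nN\tau^{n-1}.
\]
Since $1+\tau/a^2\ge\tau/\min\{a,\sqrt\tau\}^2$, it follows that
\begin{equation}\label{eq:scale}
\sum_{i=1}^J\tau\prod_{l=1}^n\chi(a_{il},\tau)\le C_nN,\qquad\text{where}\quad
\chi(a,\tau)=\frac{\min\{a,\tau\}}{\min\{a,\sqrt\tau\}^2}.
\end{equation}

Now put $\omega=N^{2^{-n}}$ and $\tau_k=\omega^{2^k}$ for $k=-1,0,\dots,n$. Take
the weights $\alpha_k=2^{-k-1}$ for $0\le k<n$ and $\alpha_n=2^{-n}$. They sum
to one, and $\prod_{k=0}^n\tau_k^{\alpha_k}=\omega^{1+n/2}$. For any $a>0$, let
$b_k=\min\{a,\tau_k\}$. Then $\chi(a,\tau_k)=b_k/b_{k-1}^2$, and the weighted
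product telescopes:
\[
\prod_{k=0}^n\chi(a,\tau_k)^{\alpha_k}
=\frac1{b_{-1}}\Bigl(\frac{b_n}{b_{n-1}}\Bigr)^{2^{-n}}\ge\omega^{-1/2}.
\]
By the weighted arithmetic--geometric mean inequality, for each $i$ we have
\[
\sum_{k=0}^n\alpha_k\tau_k\prod_{l=1}^n\chi(a_{il},\tau_k)
\ge\omega^{1+n/2}\,\omega^{-n/2}=\omega .
\]
Averaging \eqref{eq:scale} over $\tau_0,\dots,\tau_n$ with these weights gives
$J\omega\le C_nN$, which is the claim.
\end{proof}

\section{Following the trajectory using stored solutions}\label{sec:online}

We return to problem \eqref{eq:P}. We replace $x$ by $\Gamma(x-x(0))/\eps$ and
divide $\Phi$, $V$ and $\hat V$ by $\eps$. In these units $V$ is $1$-Lipschitz,
the polygonal line through the states starts at $0$ and has length at most $N$,
and \textbf{(IDM)} has error at most $1/4$.

A \emph{patch} consists of a center $y$, a nonsingular matrix
$Q=[v_1\ \cdots\ v_n]$ and the stored outputs $\hat u(y)$, $\hat u(y\pm v_l)$ of
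\textbf{(IDM)}. With $C=Q\Ball_1$, we require
\begin{equation}\label{eq:patch}
\varphi_y(v_l)\le2\quad(l=1,\dots,n),\qquad B_y\subseteq4nC .
\end{equation}
The first condition implies $C\subseteq2B_y$. The \emph{domain} of the patch is
$y+\frac1{32}C$. By \eqref{eq:phi}, the pair $y=0$, $Q=\frac12I$ satisfies
\eqref{eq:patch}. Inside a domain we interpolate, as in \cite{BF}.

\begin{lemma}\label{lem:interp}
Let $x=y+Qc$ with $\|c\|_1\le1/32$, and define
\begin{equation}\label{eq:interp}
\hat u=(1-\|c\|_1)\,\hat u(y)
+\sum_{l}|c_l|\,\hat u\bigl(y+\operatorname{sign}(c_l)v_l\bigr).
\end{equation}
Then $\hat u\in U$ and $\Phi(x,\hat u)\le V(x)+1$.
\end{lemma}
\begin{proof}
The same convex combination of the corresponding states equals $x$. Let
$g\in\partial V(y)$. Joint convexity of $\Phi$, Theorem~\ref{thm:single},
\eqref{eq:tangent} and \eqref{eq:patch} give
\[
\Phi(x,\hat u)\le V(y)+\ip{g,x-y}+2\|c\|_1+\tfrac14\le V(x)+1.\qedhere
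\]
\end{proof}

Finding the shape of $B_y$ from scratch would involve a search over many scales.
We avoid it by starting from a neighboring patch.

\begin{lemma}\label{lem:next}
Given a patch and a point $y'$ of its domain, a patch centered at $y'$ can be
computed with at most $C_n$ runs of \textbf{(IDM)}.
\end{lemma}
\begin{proof}
Write $B=B_{y'}$. Since $y'-y\in\frac1{16}B_y$, Lemma~\ref{lem:comp} and
\eqref{eq:patch} give $\frac18C\subseteq B\subseteq16nC$. Fix a finite
$\frac1{32}$-net $\mathcal N$ of $8n\Ball_1$ in the $\ell_1$ norm. Run
\textbf{(IDM)} at $y'$ and at $y'\pm v$ for every $v\in Q\mathcal N$. The values
$\hat V$ determine $\varphi_{y'}(v)$ with error at most $1/2$. Let $\mathcal A$
be the set of those $v$ whose estimate is at most $3/2$. Then
$Q\mathcal N\cap B\subseteq\mathcal A$, and $\varphi_{y'}\le2$ on $\mathcal A$.

Every point of $\frac12B\subseteq8nC$ differs from some $v\in Q\mathcal N$ by an
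element of $\frac1{32}C\subseteq\frac14B$. This $v$ lies in $B$, hence in
$\mathcal A$. So $\frac12B\subseteq\mathcal A+\frac14B$, and comparing support
functions gives $\frac14B\subseteq\operatorname{conv}\mathcal A$. Choose as the
columns of $Q'$ the $n$ elements of $\mathcal A$ with the largest absolute
determinant, which is nonzero. By Cramer's rule,
$\mathcal A\subseteq Q'[-1,1]^n\subseteq nQ'\Ball_1$. Thus $(y',Q')$ satisfies
\eqref{eq:patch}.
\end{proof}

\begin{center}\fbox{\parbox{0.88\textwidth}{
\centerline{\textbf{Algorithm (PATCH)}}
Build the patch $(0,\frac12I)$. Let $\mathcal D$ denote the union of the domains
built so far. For $t=0,\dots,T-1$:
\begin{enumerate}
\item While $x(t)\notin\mathcal D$, let $y'$ be the point of
$[x(t-1),x(t)]\cap\mathcal D$ closest to $x(t)$, and build a patch at $y'$ by
Lemma~\ref{lem:next}.
\item Return \eqref{eq:interp} for a patch whose domain contains $x(t)$.
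\end{enumerate}
}}\end{center}

\begin{theorem}\label{thm:upper}
Let Assumptions~\ref{as:data} and~\ref{as:traj} hold, with $D\ge1$, $N\ge1$ and
$\delta\le\eps/16$. Then \textbf{(PATCH)} returns an $\eps$-solution at every
instant and makes at most $C_nN^\nu\Kc$ calls in total. Consequently, there is a
method of cost at most $C_n\min\{T,N^\nu\}\,\Kc$.
\end{theorem}
\begin{proof}
The point $y'$ in Step~1 exists because $\mathcal D$ is compact and contains
$x(t-1)$. It is not interior to any existing domain, since otherwise a point of
the segment closer to $x(t)$ would lie in $\mathcal D$. By \eqref{eq:patch}, the
domain of a patch centered at $y$ contains $y+\frac1{128n}B_y$. Hence the
successive centers satisfy \eqref{eq:sep}. They lie on the polygonal line
through the states, so Theorem~\ref{thm:pack} bounds their number by
$C_nN^\nu$. In particular, every loop terminates. The cost now follows from
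Lemma~\ref{lem:next} and Theorem~\ref{thm:single}, and correctness from
Lemmas~\ref{lem:interp} and~\ref{lem:pen}. If $T<N^\nu$, we instead run
\textbf{(IDM)} at each state.
\end{proof}

\begin{remark}
(i) Algorithm \textbf{(PATCH)} uses neither $T$, nor $\ell$, nor the future
states.

(ii) By \eqref{eq:phi}, all calls are made at states within distance $25n\ell$
of $x(0)$, in the original units. It suffices that
Assumption~\ref{as:data}(iii) holds on this ball, since $V$ can be replaced in
the analysis by a convex $\Gamma$-Lipschitz extension. This covers the
condensed MPC problem of \cite{NN} with bounded $U$, whose cost is jointly
convex once the term depending only on $x$ is restored.

(iii) Exact feasibility can be obtained by tightening, as in \cite{NN}. Add
$\eps/R$ to every component of $h$, and suppose that the tightened problems
satisfy Assumption~\ref{as:traj} with $\|\lambda^*\|_1\le R$. Their optimal
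values exceed $F^*$ by at most $\|\lambda^*\|_1\eps/R\le\eps$. Their
$\eps$-solutions are therefore feasible and $2\eps$-optimal for \eqref{eq:P}.
\end{remark}

\section{A lower bound for parametric quadratic programs}\label{sec:lower}

In this section we show that Theorem~\ref{thm:upper} cannot be improved. We
place a hard problem at each of about $N^\nu$ states of a short trajectory. All
these problems belong to one QP, so the main point is to prevent a call from
making progress on many of them at once. After rescaling the state, which leaves
$N$ unchanged, we may assume that $\Gamma=2\sqrt2R$. Throughout we put
\[
\Delta=16\eps,\qquad b=160\sqrt n\,\Delta/R .
\]

\subsection{The trajectory}

Let $X\ge1$. For $l=1,\dots,n$ define
\[
m_l=\bigl\lfloor X^{2^{l-1-n}}\bigr\rfloor,\qquad r_l=12m_l,\qquad
P_l=r_1\cdots r_l,\qquad P_0=1,
\]
and consider the curve with coordinates
\begin{equation}\label{eq:curve}
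x_l(t)=b\,r_l^2\,e^{-t/P_n}\sin(2\pi t/P_l),\qquad t\ge0 .
\end{equation}
We also use the scaled coordinates $\xi_l(x)=x_l/(br_l)$. The curve starts at
$0$ and stays in the box $\mathcal X=\{x:|\xi_l(x)|\le r_l\text{ for all }l\}$.
The set $\mathcal J$ of \emph{marked instants} consists of the integers
$\sum_lt_lP_{l-1}$ with digits $t_l\in\{0,2,\dots,2m_l-2\}$. We write
$J=|\mathcal J|$.

\begin{lemma}\label{lem:curve}
The curve \eqref{eq:curve} has total length at most $8n12^{n+1}bX$. We have
$J\ge2^{-n}X^\nu$, and all marked instants are less than $12^nX^\nu$. Distinct
$j,j'\in\mathcal J$ satisfy $\|\xi(x(j))-\xi(x(j'))\|\ge1$.
\end{lemma}
\begin{proof}
For each $l$,
\[
\int_0^\infty|\dot x_l|\,dt\le br_l^2P_n\Bigl(\frac{2\pi}{P_l}+\frac1{P_n}\Bigr)
\le8b\,r_l^2r_{l+1}\cdots r_n\le8\cdot12^{n+1}bX,
\]
because $2^{l-n}+\sum_{k=l+1}^n2^{k-1-n}=1$. Next, $J=\prod_lm_l$ lies between
$2^{-n}X^\nu$ and $X^\nu$, and marked instants are less than $P_n=12^nJ$.

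Every marked instant has remainder less than $P_l/6$ modulo $P_l$. Let $j>j'$
be marked, and let $l$ be the largest index at which their digits differ. Then
$j-j'>P_{l-1}$, and $[j',j]$ lies in the first sixth of one period of the $l$th
sinusoid. On this interval $t\le P_n/6$, so
\[
\frac{\mathrm d}{\mathrm dt}\,\xi_l(x(t))
\ge r_le^{-1/6}\,\frac{\pi-1}{P_l}\ge\frac1{P_{l-1}} .
\]
Integration proves the last claim.
\end{proof}

Define $q(x)=\Delta\|\xi(x)\|^2$ and the grid
$\mathcal G=\{x\in\mathcal X:n\xi(x)\in\mathbb Z^n\}$. The choice of $b$ gives
$\|\nabla q\|\le R/80$ on $\mathcal X$. Unbiased random rounding of each
coordinate $\xi_l$ has total variance at most $1/4$. Thus for every
$x\in\mathcal X$ there is a probability vector $(w_a)_{a\in\mathcal G}$ with
\begin{equation}\label{eq:round}
\sum_aw_aa=x,\qquad \sum_aw_aq(a)\le q(x)+\Delta/4 .
\end{equation}

\subsection{The quadratic program}

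Assume that $D\ge768$ and $\delta\le\eps$. Set
\[
K=\Bigl\lfloor\max\Bigl\{\sqrt{\tfrac D{512}},\
\tfrac{D\delta}{4096\,\eps}\Bigr\}\Bigr\rfloor,\quad
\sigma=\frac2L,\quad\rho=\frac{R^2}{24\Delta},\quad M^2=\frac{K\Delta}{6\rho},
\quad\kappa=\sigma M^2,\quad\eta=\frac\Delta{2K}.
\]
Then $K\ge1$, and $K$ is at least an absolute constant times $\Kc$. Since
$2\kappa=4096K\eps/D$ and $\eta=8\eps/K$, we have
\begin{equation}\label{eq:rel}
2\kappa\le\max\{\eta,\delta\},\qquad\kappa\le\Delta,\qquad\sigma\le\rho .
\end{equation}

Let $n_z=n+2JK+T$ and identify $\R^n$ with a coordinate subspace of
$\R^{n_z}$. Let $v_{j,i}$, for $j\in\mathcal J$ and $1\le i\le K$, be
orthonormal vectors of $\R^{n_z}$ orthogonal to $\R^n$. They are the only
unknown data. We define a matrix $A$ and a cost vector $c$, indexed by the grid
points and the pairs $(j,i)$:
\[
A_a=a,\quad c_a=q(a)\quad(a\in\mathcal G),\qquad
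A_{j,i}=x(j)+Mv_{j,i},\quad c_{j,i}=q(x(j))-\Delta+i\eta .
\]
The decision variable is $u=(Mw,z,s)$. Here $w$ ranges over the standard simplex
on these indices and $z,s\in\R^{n_z}$ are free; this defines $U$. The problem is
\begin{equation}\label{eq:QP}
\begin{aligned}
\min\ \ &F(w,z,s)=\ip{c,w}+\frac\kappa2\|w\|^2+\frac\sigma2\|z\|^2
+48\rho\|z-Aw\|^2+\frac\rho2\|s\|^2\\
\text{s.t.}\ \ &z-x-s\le0,\qquad x-z-s\le0 .
\end{aligned}
\end{equation}
The cost is $\sigma$-strongly convex in $u$. The constraint map is
$\sqrt2$-Lipschitz in $u$ and in $x$. Hence Assumption~\ref{as:data} holds with
the prescribed $L$ and $\Gamma$. Slater's condition holds at every state, as we
see by taking $s$ large.

\begin{lemma}\label{lem:value}
Let $x\in\mathcal X$ and $\|x\|\le LR/160$.

(i) The optimal multipliers of \eqref{eq:QP} have norm at most $R$.

(ii) If $x=x(j)$ with $j\in\mathcal J$, then every $\eps$-solution has
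$\ip{z,v_{j,i}}\ne0$ for at least $K/50$ indices $i$.
\end{lemma}
\begin{proof}
Put $g=\nabla q(x)$, $F_0=q(x)+\frac\sigma2\|x\|^2$ and
$\Psi(w,z)=F(w,z,0)+\frac\rho4\|z-x\|^2$. Let $a'$ and $z'$ be the projections
of $Aw$ and $z$ on $\R^n$. From
$q(y)=q(x)+\ip{g,y-x}+\Delta\|\xi(y)-\xi(x)\|^2$ we obtain
\[
\ip{c,w}\ge q(x)+\ip{g,a'-x}-\Delta\vartheta
\]
with $\vartheta=1$. If $x=x(j)$, the separation in Lemma~\ref{lem:curve} allows
us to take $\vartheta=\sum_iw_{j,i}$ instead. Also
$\frac\sigma2\|z\|^2\ge\frac\sigma2\|x\|^2+\sigma\ip{x,z'-x}$. Both $g$ and
$g+\sigma x$ have norm at most $R/40$, so completing squares gives
\[
\ip{g,a'-z'}+48\rho\|a'-z'\|^2+\ip{g+\sigma x,z'-x}+\frac\rho4\|z'-x\|^2
\ge-\frac{2R^2}{1600\rho}\ge-\frac\Delta{32}.
\]
With $\perp$ denoting components orthogonal to $\R^n$, we conclude that
\begin{equation}\label{eq:Psi}
\Psi(w,z)\ge F_0-\frac\Delta{32}-\Delta\vartheta
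+48\rho\|(z-Aw)_\perp\|^2+\frac\rho4\|z_\perp\|^2 .
\end{equation}

(i) Take $w$ from \eqref{eq:round}, $z=x$ and $s=0$. This feasible point shows
that $F^*(x)\le F_0+\Delta/4+\kappa/2\le F_0+3\Delta/4$. At the optimum
$s^*=|z^*-x|$ componentwise, so \eqref{eq:Psi} with $\vartheta=1$ gives
$\frac\rho4\|s^*\|^2=F^*(x)-\Psi(w^*,z^*)\le2\Delta$. Write
$\lambda^*=(\lambda^+,\lambda^-)$. Stationarity in $s$ reads
$\lambda^++\lambda^-=\rho s^*$. Therefore
$\|\lambda^*\|^2\le\rho^2\|s^*\|^2\le8\rho\Delta\le R^2$.

(ii) Take $w_{j,i}=1/K$ for all $i$, $z=Aw$ and $s=|z-x|$. Since
$i\eta\le\Delta/2$ and $\sigma\le\rho$, this feasible point gives
\begin{equation}\label{eq:Fstar}
F^*(x)\le F_0-\frac\Delta2+\frac{3\rho M^2}{2K}=F_0-4\eps .
\end{equation}
Now let $(w,z,s)$ be an $\eps$-solution. Put $z_i=\ip{z,v_{j,i}}$, and let $k$
be the number of nonzero $z_i$. With $\vartheta=\sum_iw_{j,i}$, the last three
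terms of \eqref{eq:Psi} add up to at least
\[
\sum_{i=1}^K\Bigl[48\rho(Mw_{j,i}-z_i)^2-\frac\Delta M(Mw_{j,i}-z_i)\Bigr]
+\sum_{i=1}^K\Bigl[\frac\rho4z_i^2-\frac\Delta Mz_i\Bigr]
\ge-\frac{K\Delta^2}{192\rho M^2}-\frac{k\Delta^2}{\rho M^2}.
\]
The right-hand side equals $-\Delta/32-6\Delta k/K$. Hence
$\Psi(w,z)\ge F_0-\eps-96\eps k/K$. The bound on the constraint violation gives
$\|z-x\|\le\|s\|+\eps/R$, and therefore
\[
F(w,z,s)\ge\Psi(w,z)-\frac{\rho\eps^2}{2R^2}=\Psi(w,z)-\frac\eps{768}.
\]
On the other hand, $F(w,z,s)\le F_0-3\eps$ by \eqref{eq:Fstar}. Thus
$96k/K\ge2-1/768$, which implies $k\ge K/50$.
\end{proof}

\subsection{A resisting inner solver}

We choose the vectors $v_{j,i}$ while the method runs, following the resisting
oracle technique of \cite{NY}. The offsets $i\eta$ hide later directions behind
earlier ones, as in \cite{GN}. The grid columns have a different role: they
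confine the progress made by each call to a bounded number of marked states.

\begin{theorem}\label{thm:lower}
Let $D\ge768$, $1\le N\le D$, $0\le\delta\le\eps$ and $T\ge1$. For every method
there are a QP of the form \eqref{eq:QP} and a trajectory satisfying
Assumptions~\ref{as:data} and~\ref{as:traj}, and answers satisfying
\eqref{eq:inner}, for which the method makes at least
\[
c_n\min\{T,N^\nu\}\,\Kc
\]
calls. This remains true if the method is given in advance the whole trajectory
and all problem data except the Hessian.
\end{theorem}
\begin{proof}
\emph{The states.} Recall that $\ell=N\eps/(2\sqrt2R)$, so that $\ell\le LR$.
Choose $X=\min\{c_nN,(T/12^n)^{1/\nu}\}$, with $c_n$ so small that the length
bound in Lemma~\ref{lem:curve} is at most $\ell/160$. If $X\ge1$, sample
\eqref{eq:curve} at $t=0,\dots,T-1$; these instants include $\mathcal J$. If
$X<1$, use the QP for $X=1$, for which $\mathcal J=\{0\}$, and the constant
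trajectory $x(t)=0$. In both cases $J\ge c_n\min\{T,N^\nu\}$ and
$\|x(t)\|\le LR/160$. By Lemma~\ref{lem:value}(i), Assumption~\ref{as:traj}
holds for every choice of the $v_{j,i}$. It remains to show that at least
$JK/(50\cdot7^n)$ calls are needed.

\emph{The inner problem.} Consider a call at $\lambda=(\lambda^+,\lambda^-)$ and
put $y=\lambda^+-\lambda^-$. The state enters the Lagrangian only through a
constant. For given $w$, the minimizers in the free variables are
\begin{equation}\label{eq:zs}
s=\frac{\lambda^++\lambda^-}\rho,\qquad z=\frac{96\rho Aw-y}{96\rho+\sigma}.
\end{equation}
After their elimination the objective is, up to a constant,
\[
\psi(w)=\ip{c,w}+\frac\kappa2\|w\|^2
+\beta\Bigl(\frac\sigma2\|Aw\|^2+\ip{y,Aw}\Bigr),\qquad
\beta=\frac{96\rho}{96\rho+\sigma}<1 .
\]

\emph{The answers.} For each $j$ we maintain a number $k_j$, initially zero, of
\emph{fixed} vectors $v_{j,1},\dots,v_{j,k_j}$. At a call, we choose a
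\emph{trial} vector $v_{j,k_j+1}$ for every $j$ with $k_j<K$. The trial vectors
are orthonormal. They are orthogonal to $\R^n$, to the fixed vectors, to the
vectors $y$ of this and all earlier calls, and to the $z$-components of all
earlier outputs of the method.

Let $\bar w$ minimize $\psi$ on the face of the simplex spanned by the grid,
fixed and trial indices. We fix the trial vectors that have positive weight in
$\bar w$ and discard the others. The answer is $\bar w$, completed by
\eqref{eq:zs}. This point and its values of $F$ and $h$ depend only on fixed
vectors.

When the method finishes, or after $JK$ calls, we fix all remaining vectors by
the same orthogonality rule and answer any further calls exactly. The dimension
$n_z$ permits all these choices. If $JK$ calls are reached, the required count
holds already.

\emph{The answers are admissible.} Consider one call, and let $k_j$ denote the
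counters before it. Put $\bar q(x)=q(x)+\beta\ip{\sigma A\bar w+y,x}$. By
optimality on the face, there is a number $\alpha$ such that the partial
derivatives of $\psi$ at $\bar w$ for the indices of the face are at least
$\alpha$, with equality on the support of $\bar w$. By orthogonality,
\begin{equation}\label{eq:partial}
\partial_{j,i}\psi(\bar w)=\bar q(x(j))-\Delta+i\eta+(1+\beta)\kappa\bar w_{j,i}
\qquad(i>k_j).
\end{equation}
This formula holds for the trial vectors. It also holds in the final problem,
because every vector fixed later is orthogonal to $y$ and $A\bar w$. The partial
derivatives for grid and previously fixed indices are unaffected by later
choices. For $i>k_j+1$, comparison with the index $k_j+1$ and \eqref{eq:rel}
give
\[
\partial_{j,i}\psi(\bar w)\ge\alpha+\eta-2\kappa\ge\alpha-\delta .
\]
So in the final problem all partial derivatives are at least $\alpha-\delta$,
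while $\ip{\nabla\psi(\bar w),\bar w}=\alpha$. By convexity,
$\psi(w)\ge\psi(\bar w)-\delta$ on the whole simplex. This is \eqref{eq:inner}.

\emph{Each call fixes at most $7^n$ vectors.} For a grid point $a$ we have
$\alpha\le\partial_a\psi(\bar w)=\bar q(a)+\kappa\bar w_a\le\bar q(a)+\Delta$.
If the trial vector of $j$ is fixed, then \eqref{eq:partial} gives
$\bar q(x(j))\le\alpha+\Delta$. Hence
\[
\bar q(x(j))\le\min_{\mathcal G}\bar q+2\Delta .
\]
Suppose that this holds for $j$ and $j'$, and let $\bar x$ be the midpoint of
$x(j)$ and $x(j')$. Since $\bar q-q$ is linear, \eqref{eq:round} gives
\[
\min_{\mathcal G}\bar q-\frac\Delta4\le\bar q(\bar x)\le
\min_{\mathcal G}\bar q+2\Delta-\frac\Delta4\|\xi(x(j))-\xi(x(j'))\|^2 .
\]
Thus the corresponding points $\xi(x(j))$ have mutual distances between $1$
and $3$. The balls of radius $1/2$ around them have disjoint interiors and lie
in a ball of radius $7/2$, so there are at most $7^n$ of them.

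\emph{The count.} The $z$-component of the output at a marked instant $j$ is
orthogonal to every vector fixed afterwards. By Lemma~\ref{lem:value}(ii),
$k_j\ge K/50$ when this output is returned. Hence the calls fix at least $JK/50$
vectors in total, and their number is at least $JK/(50\cdot7^n)$.
\end{proof}

\subsection{Consequences}

Theorems~\ref{thm:upper} and~\ref{thm:lower} together determine the complexity.

\begin{corollary}\label{cor:main}
Let $D\ge768$, $1\le N\le D$ and $0\le\delta\le\eps/16$. Under
Assumptions~\ref{as:data} and~\ref{as:traj}, with $n_u$ and $p$ unrestricted,
the least worst-case cost of a deterministic method is, up to factors depending
only on $n$,
\[
\min\Bigl\{T,\ \Bigl(\frac{\Gamma\ell}{\eps}\Bigr)^{1-2^{-n}}\Bigr\}
\Bigl(\sqrt{\frac{LR^2}{\eps}}+\frac{LR^2\delta}{\eps^2}\Bigr).
\]
\end{corollary}

The restriction $N\le D$ does not affect the order in $\eps$. Indeed, $N/D$ is
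independent of $\eps$, and the lower bound may use a shorter trajectory.

We can now compare with \cite{NN}, where the inner accuracy is of order
$\eps/\sqrt D$ and each instant costs $\mathcal O(\sqrt D)$ calls. For
$T\le N^\nu$ this certificate is optimal up to a constant depending on $n$. At
the threshold, the average state increment is at most
$(\eps/\Gamma)N^{2^{-n}}$. This exceeds only by the factor $N^{2^{-n}}$ the
increment below which the previous input remains an $\mathcal O(\eps)$-solution.
For larger $T$ the certificate can be improved by a factor of order $T/N^\nu$,
and by no more. Multiplying $\delta=\eps/\sqrt D$ by a factor larger than one,
within the range of the corollary, multiplies the optimal cost by the same
order.

For unrestricted $T$, the optimal total cost is of order
$\eps^{-(3/2-2^{-n})}$ when $\delta=\mathcal O(\eps^{3/2})$. This gives
$\eps^{-1}$, $\eps^{-5/4}$ and $\eps^{-11/8}$ for $n=1,2,3$. When
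$\delta=\eps/16$, the order is $\eps^{-(2-2^{-n})}$.

The geometric part of the argument can be stated on its own.

\begin{corollary}\label{cor:approx}
Let $V:\R^n\to\R$ be convex and $\Gamma$-Lipschitz, let $\mathcal C$ be a curve
of length at most $\ell$, and let $N=\Gamma\ell/\eps\ge1$. There are at most
$C_nN^{1-2^{-n}}$ affine minorants of $V$ whose maximum is at least $V-\eps$ on
$\mathcal C$. For some $V$ and $\mathcal C$, at least $c_nN^{1-2^{-n}}$ are
needed.
\end{corollary}
\begin{proof}
For the upper bound, normalize $\Gamma=\eps=1$. Choose successively points
$y_j\in\mathcal C$ outside $\bigcup_{i<j}(y_i+B_{y_i})$. By
Theorem~\ref{thm:pack} the process stops after at most $C_nN^\nu$ points. By
\eqref{eq:tangent}, tangent planes of $V$ at these points suffice.

For the lower bound, take $R=\Gamma/(2\sqrt2)$ and the curve \eqref{eq:curve}
with $X=c_nN$. The case $X<1$ is trivial. Let $V$ be a convex $\Gamma$-Lipschitz
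extension of $q$ from $\mathcal X$. At the midpoint of two marked states, $q$
lies at least $\Delta/4=4\eps$ below the average of its two values. So no affine
minorant is within $\eps$ of $V$ at both, and at least $J$ minorants are needed.
\end{proof}

\begin{remark}
(i) The trajectory \eqref{eq:curve} is the output of a stable autonomous linear
system of order $2n$, which depends on $\eps$. It plays the role of a reference
or disturbance signal and is not influenced by the computed inputs. We do not
prove a lower bound for a nominal closed loop.

(ii) In \eqref{eq:QP} the set $U$ is the product of a simplex and a whole space.
Both are simple sets, but $U$ is not compact. The numbers of variables and
constraints grow with $T$ and $1/\eps$. The lower bound is stated for the
spectral constant $L$, and not for the larger Frobenius constant used in
\cite[Section 2]{NN}.

(iii) We count outer iterations only. The constants $C_n$ and $1/c_n$ in our
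proofs grow at least exponentially with $n$. Algorithm \textbf{(PATCH)} shows
that the lower bound is sharp; we do not propose it for plants with many states.
\end{remark}

\section{Conclusions}

We have determined the worst-case number of inexact Lagrangian minimizations
that deterministic methods need along a trajectory of bounded length in fixed
state dimension. Solving each problem from a cold start is optimal in order up
to $(\Gamma\ell/\eps)^{1-2^{-n}}$ sampling instants. Beyond this number,
interpolation of stored solutions keeps the total cost at the same order. The
threshold is the worst-case number of affine pieces needed to approximate a
Lipschitz convex function along a curve. The dependence of the constants on $n$,
randomized methods and nominal closed loops remain open.

\section*{Appendix}

\begin{proof}[Proof of Lemma~\ref{lem:W}]
Let $\tilde V^*$ be the convex conjugate of $\tilde V$, and define
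\[
W(x)=\ln\int_{\R^n}\exp\bigl(\ip{g,x}-\tilde V^*(g)\bigr)\,dg .
\]
The domain of $\tilde V^*$ lies in $2\Ball$. Moreover
$\tilde V^*\ge-\tilde V(0)$, with equality on $\partial\tilde V(0)$, which
contains a unit ball. So the integral is finite and positive, and $W$ is smooth.
Its gradient and Hessian at $x$ are the mean and covariance of the probability
density proportional to $e^{-f}$, where
\[
f(g)=\tilde V(x)+\tilde V^*(g)-\ip{g,x}\ge0 .
\]
Thus $W$ is convex and $\|\nabla W\|\le2$. Fix $v$ with $\|v\|_x=1$, so that
$\varphi_x(v)=1$. We must bound the variance of $\ip{g,v}$ from below.

The compact convex set $\Sigma=\{f\le1\}$ is the $1$-subdifferential of
$\tilde V$ at $x$. Its support function is \cite[Section 23]{Rock}
\[
\max_{g\in\Sigma}\ip{g,v}=\inf_{s>0}\frac{\tilde V(x+sv)-\tilde V(x)+1}{s}.
\]
Take $g_0\in\partial\tilde V(x)$ and put
$r(w)=\tilde V(x+w)-\tilde V(x)-\ip{g_0,w}\ge0$. The range of $\ip{\cdot,v}$ on
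$\Sigma$ then has length
\[
\omega=\inf_{s,s'>0}\Bigl[\frac{r(sv)+1}{s}+\frac{r(-s'v)+1}{s'}\Bigr].
\]
If $\min\{s,s'\}\le1$, the bracket is at least $1$. Otherwise, by convexity, it
is at least $r(v)+r(-v)=\varphi_x(v)=1$. Hence $\omega\ge1$.

Since $f$ is convex and $f(g_0)=0$, we have
$\{f\le s\}\subseteq g_0+s(\Sigma-g_0)$ for $s\ge1$. It follows that
\[
0<\int e^{-f}=\int_0^\infty e^{-s}\vol\{f\le s\}\,ds\le(1+n!)\vol\Sigma .
\]
Let $g_+$ and $g_-$ maximize and minimize $\ip{\cdot,v}$ on $\Sigma$. Each of
the sets $\Sigma_\pm=\frac34g_\pm+\frac14\Sigma\subseteq\Sigma$ has probability
at least $p_0=4^{-n}/(e(1+n!))$. For $g\in\Sigma_+$ and $g'\in\Sigma_-$ we have
$\ip{g-g',v}\ge\omega/2\ge1/2$. The variance equals
$\frac12\mathbb E\ip{g-g',v}^2$ for two independent samples, so it is at least
$p_0^2/4$.
\end{proof}

\begin{thebibliography}{99}\small

\bibitem{AFM} S. Arya, G. D. da Fonseca and D. M. Mount, \emph{Optimal
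area-sensitive bounds for polytope approximation}, arXiv:2306.15648, 2023.

\bibitem{BF} A. Bemporad and C. Filippi, \emph{An algorithm for approximate
multiparametric convex programming}, Comput. Optim. Appl., 35 (2006).

\bibitem{BCP} H. Br\"onnimann, B. Chazelle and J. Pach, \emph{How hard is
half-space range searching?}, Discrete Comput. Geom., 10 (1993).

\bibitem{BI} E. M. Bronshtein and L. D. Ivanov, \emph{The approximation of
convex sets by polyhedra}, Siberian Math. J., 16 (1975).

\bibitem{BE} S. Bubeck and R. Eldan, \emph{The entropic barrier: a simple and
optimal universal self-concordant barrier}, COLT, 2015.

\bibitem{DGN} O. Devolder, F. Glineur and Yu. Nesterov, \emph{First-order
methods of smooth convex optimization with inexact oracle}, Math. Program.,
146 (2014).

\bibitem{DGN2} O. Devolder, F. Glineur and Yu. Nesterov, \emph{Intermediate
gradient methods for smooth convex problems with inexact oracle}, CORE
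Discussion Paper 2013/17.

\bibitem{Dudley} R. M. Dudley, \emph{Metric entropy of some classes of sets with
differentiable boundaries}, J. Approx. Theory, 10 (1974).

\bibitem{GMLS} J. Giesen, S. Laue, J. M\"uller and S. Swiercy,
\emph{Approximating concavely parameterized optimization problems}, NIPS, 2012.

\bibitem{GN} C. Guzm\'an and A. Nemirovski, \emph{On lower complexity bounds for
large-scale smooth convex optimization}, J. Complexity, 31 (2015).

\bibitem{Klartag} B. Klartag, \emph{On convex perturbations with a bounded
isotropic constant}, Geom. Funct. Anal., 16 (2006).

\bibitem{MBD} L. Madden, S. Becker and E. Dall'Anese, \emph{Bounds for the
tracking error of first-order online optimization methods}, J. Optim. Theory
Appl., 189 (2021).

\bibitem{Ndiaye} E. Ndiaye, T. Le, O. Fercoq, J. Salmon and I. Takeuchi,
\emph{Safe grid search with optimal complexity}, ICML, 2019.

\bibitem{NN} I. Necoara and V. Nedelcu, \emph{Rate analysis of inexact dual
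first order methods: Application to distributed MPC for network systems},
arXiv:1302.3129, 2013.

\bibitem{NY} A. S. Nemirovski and D. B. Yudin, \emph{Problem Complexity and
Method Efficiency in Optimization}, Wiley, 1983.

\bibitem{Pan} S. Pan, A. Castellano, Z. Shen and E. Mallada,
\emph{Memory-computation tradeoffs in semi amortized parametric optimization},
arXiv:2607.20769, 2026.

\bibitem{PB} P. Patrinos and A. Bemporad, \emph{An accelerated dual
gradient-projection algorithm for embedded linear model predictive control},
IEEE Trans. Automat. Control, 59 (2014).

\bibitem{Rock} R. T. Rockafellar, \emph{Convex Analysis}, Princeton University
Press, 1970.

\bibitem{ZJM} M. N. Zeilinger, C. N. Jones and M. Morari, \emph{Real-time
suboptimal model predictive control using a combination of explicit MPC and
online optimization}, IEEE Trans. Automat. Control, 56 (2011).

\end{thebibliography}
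\end{document}
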